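\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{deff}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{assum}{Assumption}
\renewcommand{\theassum}{\Alph{assum}}

\begin{document}

\begin{frontmatter}

\title{An Exponential Lower Bound for Agreement with Sublinear Communication in High-Dimensional Minty Min-Max Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
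A decentralized method for a min-max game has to bring every node close to a first-order equilibrium, and close to the same one. Under the Minty Variational Inequality condition and with identically distributed data, one node can reach gradient norm $\epsilon$ by itself with $\mathcal{O}(\epsilon^{-4})$ stochastic gradients, in any dimension $d$. For convex-concave games, polynomially many gradients also give agreement, without any communication. We show that this fails under the Minty condition. Let the gradient be $L$-Lipschitz, let a Minty solution have norm at most $D$, and let each gradient call use a fresh sample with variance at most $\sigma^2$. Assume that $\sigma\ge\epsilon$ and that $LD/\epsilon$ exceeds a universal constant. Two nodes must output $\epsilon$-stationary points within distance $\epsilon/L$ of each other. If they exchange $o(d)$ bits in total, then for all large $d$ the optimal worst-case number of gradient calls is $(\sigma/\epsilon)^2\,2^{\Theta(L^2D^2/\epsilon^2)}$. For a general budget of $b\le d$ bits, the optimal number is polynomially related to $\min\{2^{L^2D^2/\epsilon^2},\,d/(b+1)\}$, up to factors polynomial in $LD/\epsilon$ and $\sigma/\epsilon$. The lower bound allows arbitrary update rules, arbitrary compression and shared randomness. It also shows that dimension-free reproducibility has an exponential cost in smooth non-convex stochastic minimization.
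\end{abstract}

\begin{keyword}
first-order Nash equilibria, distributed optimization, communication complexity, Minty variational inequality, reproducibility
\end{keyword}

\end{frontmatter}

\section{Introduction}

Learning models now have so many parameters that sending them between machines can cost more than computing their gradients. Decentralized stochastic gradient methods \cite{lian} ease this burden by replacing the central server with exchanges between neighbors. Every node keeps a private copy of the model. The exchanges serve two purposes: they pool the nodes' samples, and they keep the copies close to each other.

The same design is used for min-max games, such as those that arise in training generative adversarial networks. A tractable class of non-convex-non-concave games is given by the Minty Variational Inequality (VI) condition. For this class, Barazandeh, Huang and Michailidis \cite{source} propose a decentralized adaptive momentum method, \textsc{Dadam}$^3$, in which all nodes sample from one distribution. Their analysis bounds both the gradient at the average of the copies and the distance between the copies. The resulting cost of accuracy $\epsilon$ is $\mathcal{O}(\epsilon^{-4})$ stochastic gradients, up to logarithms. The dimension $d$ enters twice: the constants in this bound grow with $d$, and every message has $d$ entries.

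Since low bandwidth motivates the method, it is natural to ask whether both dependences can be removed. With identically distributed data, each node can solve the game alone at a dimension-free cost, so only agreement is at stake. For convex-concave games, regularization provides agreement with no messages at all.

The goal of this work is to show that under the Minty condition \textit{the two dependences cannot both be removed at polynomial cost}. Consider games with $L$-Lipschitz gradient, noise variance at most $\sigma^2$ and a Minty solution of norm at most $D$, and let $\epsilon$ be small. Suppose that two nodes each make $n$ gradient calls on fresh samples, exchange $b$ bits in total, and output $\epsilon$-stationary points within $\epsilon/L$ of each other. We prove that, for a universal constant $c>0$,
\[
n\ \ge\ c\,\frac{\sigma^2}{\epsilon^2}\,2^{\,cL^2D^2/\epsilon^2}
\qquad\text{or}\qquad
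b+1\ \ge\ \frac{d}{\mathrm{poly}(n)}.
\]
We also give an algorithm which shows that the exponent $L^2D^2/\epsilon^2$ has the right order, and that the second alternative is tight up to the polynomial.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} defines the agreement problem. Section~\ref{sec:construction} describes the hard game and the algorithm. Section~\ref{sec:analysis} states the complexity bounds, whose proofs are in the Supplement.

\section{Related Work}\label{sec:related}

\subsection{Communication in Distributed Minimization Problems}
Lower bounds on the bits needed for optimization go back to \cite{tsitsiklis}, where the nodes hold different functions. For identically distributed data, \cite{zdjw} bounds the communication needed to match the accuracy of the pooled sample. More recently, \cite{tyurin} obtained nearly optimal time complexities for non-convex problems on networks with limited bandwidth, for zero-respecting methods and a family of sparsifying compressors. With identical data, the criterion in \cite{tyurin} is met as soon as one worker holds a stationary point. Thus, in both \cite{zdjw} and \cite{tyurin}, polynomially many local samples can replace all communication. We show that this is no longer true once the nodes have to agree.

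\subsection{Reproducibility and Replicability}
Agreement without communication is a form of reproducibility, which \cite{ahn} measures by the distance between the outputs of two independent runs. That paper proves polynomial bounds for convex minimization, and \cite{zhang} treats convex-concave games and develops the use of regularization. Exponential sensitivity is known for particular methods, such as accelerated gradient descent \cite{attia}, but in that case other methods avoid it. To our knowledge, no super-polynomial lower bound for all stochastic gradient methods was known for reproducibly finding a stationary point of a smooth objective with bounded initial gap.

Replicability \cite{impagliazzo} asks for identical outputs under shared randomness. Its sample cost grows with the dimension already for mean estimation \cite{hopkins}. Such bounds do not apply to approximate agreement, since two sample means are close in every dimension.

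\subsection{Decentralized Min-Max Problems}
The extra-gradient method \cite{korpelevich} and its mini-batch version \cite{iusem} find approximate stationary points under the Minty condition. Decentralized methods for this class appear in \cite{liu} and, with adaptive step-sizes, in \cite{source}. Inconsistent local step-sizes can prevent convergence when the data differ across nodes \cite{chen,huang}. Those examples concern specific algorithms. Limits on the number of communication rounds for affine variational inequalities with identical data are studied in \cite{dvinskikh}.

We borrow three techniques. Hiding a chain-like function by a random rotation comes from \cite{woodworth,carmon,arjevani}. Our algorithm uses randomly shifted rounding as in \cite{impagliazzo}, and transmits the color of a lattice point as in \cite{davies}. The new ingredient is the hard function. Its gradient never reveals a direction that would let a node cancel its own sampling error.

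\section{Preliminaries and Problem Formulation}\label{sec:problem}

We consider the stochastic game
\begin{equation}\label{eq:game}
\min_{\theta\in\R^{d_1}}\ \max_{\alpha\in\R^{d_2}}\ F(\theta,\alpha)=\E_{\xi\sim\mathcal{D}}[f(\theta,\alpha;\xi)].
\end{equation}
Write $x=(\theta,\alpha)\in\R^d$, where $d=d_1+d_2$, and set
\[
G(x)=[\nabla_\theta F,\,-\nabla_\alpha F],\qquad g(x;\xi)=[\nabla_\theta f,\,-\nabla_\alpha f].
\]

\begin{deff}[$\epsilon$-FNE]
A point $x$ is an $\epsilon$-first-order Nash equilibrium, or $\epsilon$-stationary, if $\|G(x)\|\le\epsilon$.
\end{deff}

As in \cite{liu,source}, all nodes sample from the same distribution $\mathcal{D}$. A \emph{gradient call} at $x$ returns $g(x;\xi)$ for a fresh independent $\xi$, and only the calling node sees the answer. We work with two nodes and return to networks in Corollary~\ref{cor:network}.

\begin{deff}[Protocol]
In an $(n,b)$-protocol, where $n\ge1$ and $b\ge0$, each node makes at most $n$ gradient calls, the nodes exchange at most $b$ bits in total, and each node outputs a point of $\R^d$. The nodes have unlimited public and private random coins. Each action of a node is an arbitrary measurable function of the coins it sees, the bits exchanged so far and the answers it has received. The public coins and the earlier bits determine who sends the next bit and when the exchange ends.
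\end{deff}

This definition covers momentum, coordinate-wise step-sizes, local steps and every compression scheme. The queries need not be bounded.

\begin{deff}[$\epsilon$-Agreement]\label{def:agree}
Let $G$ be $L$-Lipschitz. A protocol reaches $\epsilon$-agreement if, with probability at least $2/3$, its outputs $x,x'$ satisfy
\[
\|G(x)\|\le\epsilon,\qquad \|G(x')\|\le\epsilon,\qquad \|x-x'\|\le\epsilon/L.
\]
\end{deff}

The tolerance $\epsilon/L$ is the scale at which a gradient bound transfers between the local copies and their average. Up to constants, it is what a decentralized analysis delivers when it bounds the consensus error along with the gradient at the average.

\textbf{Notation:} We write $[m]=\{1,\dots,m\}$ and denote by $\Pi_S$ the Euclidean projection onto a closed convex set $S$. The bounds are stated in terms of
\[
\kappa=\frac{LD}{\epsilon},\qquad \nu=\frac{\sigma}{\epsilon},\qquad r=\max\Big\{1,\frac{d}{b+1}\Big\}.
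\]

\section{A Hard Game and a Decentralized Algorithm}\label{sec:construction}

We first describe the core of the lower bound, and then the method behind the upper bounds.

\textbf{The Hard Game:} Fix integers $T\ge2$ and $m\ge1$, and a number $\Lambda_1>0$. For each \emph{level} $j\in[T]$ put $\Lambda_j=2^{j-1}\Lambda_1$ and $\rho_j=m/(m+\Lambda_j)$. Let $H$ be a Euclidean space of dimension $K=Tm$ with a basis $\{v_{j,i}:j\in[T],\,i\in[m]\}$, in which different levels are orthogonal and
\begin{equation}\label{eq:gram}
\ip{v_{j,i}}{v_{j,l}}=\rho_j\big(1+\Lambda_j\mathbf{1}\{i=l\}\big).
\end{equation}
Such a basis exists because this Gram matrix is positive definite. Set
\[
u_j=\frac1m\sum_{i=1}^m v_{j,i},\qquad u=\sum_{j=1}^Tu_j,\qquad \cU=\mathrm{span}\{u_1,\dots,u_T\}.
\]
Then $\ip{u_j}{v_{j,i}}=1$, the $u_j$ are orthonormal, and $\|v_{j,i}-u_j\|^2\le\Lambda_j$. One should view $v_{j,i}$ as a noisy copy of $u_j$ whose variance roughly doubles from one level to the next.

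For $y=\sum_{j,i}a_{j,i}(y)v_{j,i}$, let $y_j$ be its component in level $j$ and let
\[
p_j(y)=\sum_i a_{j,i}(y)=\ip{y}{u_j}.
\]
For $A\subseteq[m]$, let $S_A=\mathrm{span}\{v_{j,i}:j\in[T],\,i\in A\}$. Let $\cP$ be the polytope of all $w\in H$ such that
\begin{align}
&a_{1,i}(w)\ge a_{2,i}(w)\ge\dots\ge a_{T,i}(w)\ge0 &&\text{for all } i,\tag{P1}\label{P1}\\
&\ip{w}{v_{j,i}}\le1 &&\text{for all } j,i,\tag{P2}\label{P2}\\
&1-p_{j+1}(w)\le2\,(1-p_j(w)) &&\text{for all } j<T.\tag{P3}\label{P3}
\end{align}
With $\mu=1/100$, the core function and its gradient are
\begin{align}
\Psi(y)&=\tfrac14\dist(2y,\cP)^2-\tfrac12\|y\|^2+\tfrac\mu2\|y_1-u_1\|^2,\notag\\
\nabla\Psi(y)&=y-\Pi_{\cP}(2y)+\mu(y_1-u_1).\label{eq:core}
\end{align}
A stochastic gradient is obtained by replacing $u_1$ in \eqref{eq:core} with $v_{1,i}$ for a uniformly random $i$. Three properties drive the proof.
\\
\textbf{(1)} The polytope lies in the ball with diameter $[0,u]$. This makes $u$ a Minty solution despite the concave term in $\Psi$.
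\\
\textbf{(2)} The projection $\Pi_\cP$ maps every $S_A$ into itself. A node that draws the indices in $A$ therefore stays in $S_A$. Its error in estimating $u_j$ is of order one when $\Lambda_j$ reaches $|A|$.
\\
\textbf{(3)} Two nodes typically draw disjoint index sets. Their outputs can then be close only near $\cU$, and only with $p_T$ small. No such point is nearly stationary.

The Supplement embeds $H$ at random in the space of one player and adds a small mean-zero perturbation. This extends property (2) from span-based methods to all protocols.

\textbf{The Algorithm:} In Algorithm~\ref{alg}, both nodes run the mini-batch extra-gradient method. In Option I they never communicate, and the batches are so large that both follow the noiseless trajectory. In Option II they restore exact agreement after each step. For this purpose, fix a coloring of $\Z^d$ in which distinct points at $\ell_1$-distance at most $2t$ have different colors.

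\begin{algorithm}[H]
\SetKwInOut{Input}{Input}
\Input{iterations $N$, batch size $B$, step-size $\eta=1/(2L)$; for Option II, a mesh $\gamma_0$ and an integer $t\ge0$}
Each node $i\in\{1,2\}$ sets $x^{(i)}_0=0$\;
\For{$k=0:N-1$}{
Each node computes $\hat x^{(i)}=x_k^{(i)}-\eta\,\hat g\big(x_k^{(i)}-\eta\,\hat g(x_k^{(i)})\big)$, where each $\hat g$ averages $B$ fresh gradient calls\;
\emph{Option I:} $x^{(i)}_{k+1}=\hat x^{(i)}$\;
\emph{Option II:} draw a public uniform $U\in[0,1)$ and let $Z^{(i)}=\lfloor \hat x^{(i)}/\gamma_0+U\mathbf{1}\rfloor$. Node 1 sets $x^{(1)}_{k+1}=\gamma_0Z^{(1)}$ and sends the color of $Z^{(1)}$. Node 2 sets $x^{(2)}_{k+1}=\gamma_0Z$, where $Z$ is a point of that color nearest to $Z^{(2)}$ in $\ell_1$\;
}
Node $i$ outputs $x^{(i)}_k$ for a public uniform $k\in\{0,\dots,N-1\}$\;
\caption{Extra-Gradient with Agreement}\label{alg}
\end{algorithm}

\section{Complexity Analysis}\label{sec:analysis}

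The class of games is defined by two assumptions.

\begin{assum}\label{as:A}
The functions $F$ and $f(\cdot;\xi)$ are continuously differentiable, and for all $x,x'\in\R^d$:
\begin{enumerate}
\item $\E[g(x;\xi)]=G(x)$;
\item $\E\|g(x;\xi)-G(x)\|^2\le\sigma^2$;
\item $\|G(x)-G(x')\|\le L\|x-x'\|$.
\end{enumerate}
\end{assum}

\begin{assum}[Minty VI condition]\label{as:B}
There is a point $x_*$ with $\|x_*\|\le D$ such that $\ip{G(x)}{x-x_*}\ge0$ for all $x\in\R^d$.
\end{assum}

The analysis in \cite{source} also assumes bounded stochastic gradients. Our hard games have this property, and our upper bounds do not need it.

Given $d_1,d_2,L,D,\sigma,\epsilon$ and $b$, let $n^*$ be the least $n$ for which some $(n,b)$-protocol reaches $\epsilon$-agreement on every game \eqref{eq:game} satisfying Assumptions~\ref{as:A} and~\ref{as:B}.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, if $\kappa\ge C$ and $\nu\ge1$, then for all $d_1,d_2$ and $b$,
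\[
c\,\min\big\{\nu^2\,2^{c\kappa^2},\ r^{1/51}\big\}\ \le\ n^*\ \le\ C\,\nu^2\min\big\{2^{C\kappa^2},\ \kappa^{16}r^4\big\}.
\]
The lower bound holds even for games that depend on the variables of only one player and satisfy $\|g(x;\xi)-G(x)\|\le\sigma$ and $\|g(x;\xi)\|\le55LD+\sigma$ for all $x$ and $\xi$.
\end{theorem}

Letting the dimension grow separates linear from sublinear communication.

\begin{corollary}\label{cor:regimes}
Fix $L,D,\sigma,\epsilon$ as in Theorem~\ref{thm:main}, and let the budget $b$ depend on $d$. For all sufficiently large $d$, the number $n^*$ is as in Table~\ref{tab}.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|}
\hline
Total bits $b$ & Gradient calls $n^*$\\ \hline
$o(d)$, including $0$ & $\nu^2\,2^{\Theta(\kappa^2)}$\\ \hline
at least $\delta d$, for a fixed $\delta\in(0,1]$ & $\mathcal{O}(\nu^2\kappa^{16}\delta^{-4})$\\ \hline
\end{tabular}
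\caption{Cost of $\epsilon$-agreement in high dimension.}\label{tab}
\end{table}

\begin{rmk}
Convex-concave games have no such barrier, by the regularization argument used in \cite{zhang}. Let $\lambda=\epsilon/(2D)$. The operator $G_\lambda(x)=G(x)+\lambda x$ has a unique zero $x_\lambda$. Assumption~\ref{as:B} gives $\|x_\lambda\|\le D$, so $\|G(x_\lambda)\|\le\epsilon/2$. The map $x\mapsto x-\lambda G_\lambda(x)/(4L^2)$ contracts by the factor $(1-1/(16\kappa^2))^{1/2}$. Each node can therefore come within $\epsilon/(2L)$ of $x_\lambda$ on its own, with $\mathrm{poly}(\kappa,\nu)$ calls in any dimension.
\end{rmk}

The lower bound extends to every network topology and to reproducibility.

\begin{corollary}\label{cor:network}
Let $\kappa\ge C$ and $\nu\ge1$. Consider a method on $M\ge2$ nodes with a fixed schedule of messages and at most $n$ gradient calls in total. Suppose that on every game satisfying Assumptions~\ref{as:A} and~\ref{as:B}, with probability at least $2/3$, all outputs are $\epsilon$-FNE points and are pairwise within $\epsilon/L$. If $n<c\nu^22^{c\kappa^2}$, then at least $(c/n)^{51}d-1$ bits cross each cut of the network.
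\end{corollary}

\begin{corollary}\label{cor:repro}
Let $\sigma\ge\epsilon$ and $2L\Delta/\epsilon^2\ge C^2$. Suppose that an algorithm makes at most $n$ gradient calls, each on a fresh sample, where $n$ does not depend on the dimension. Suppose that for every minimization problem satisfying Assumption~\ref{as:A} and $F(0)-\inf F\le\Delta$, the outputs $x,x'$ of two runs on independent samples satisfy
\[
\E\|\nabla F(x)\|^2\le\frac{\epsilon^2}{9},\qquad \E\|x-x'\|^2\le\frac{\epsilon^2}{9L^2}.
\]
Then $n\ge c\,(\sigma/\epsilon)^2\,2^{2cL\Delta/\epsilon^2}$, even if the runs share their internal coins.
\end{corollary}

\section{Conclusion}

Under the Minty condition, a node finds an approximate equilibrium alone with polynomially many gradients. In high dimension, making two nodes agree on one with $o(d)$ bits takes $\nu^22^{\Theta(\kappa^2)}$ gradients. A method such as \textsc{Dadam}$^3$ therefore cannot be improved to have both a dimension-free polynomial sample size and sublinear total communication.

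Two questions remain open. First, the powers of $r$ in Theorem~\ref{thm:main} are far apart, and we have optimized neither them nor the constants. Second, our model uses each sample at one point, as \textsc{Dadam}$^3$ does. The lower bound does not cover oracles with uniformly smooth samples that may be evaluated repeatedly.

\newpage
\section*{Supplement}

We first analyze the core function, then turn it into a stochastic game, and finally prove the results of Section~\ref{sec:analysis}.

\textbf{Notation.} For $y\in H$, let $a(y)$ be its array of coefficients and $a_j(y)$ the row of level $j$. We write $|\cdot|$ for the ordinary Euclidean norm of such arrays. By \eqref{eq:gram},
\begin{equation}\label{eq:norm}
\|y\|^2=\sum_{j=1}^T\rho_j\Big(p_j(y)^2+\Lambda_j|a_j(y)|^2\Big),\qquad \frac{1}{\rho_j\Lambda_j}=\frac1{\Lambda_j}+\frac1m .
\end{equation}
We also put $\Phi(y)=\Psi(y)-\frac12\|y\|^2-\frac\mu2$, so that
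\begin{equation}\label{eq:phi}
\nabla\Phi(y)=-\Pi_\cP(2y)+\mu(y_1-u_1).
\end{equation}
Projections are non-expansive. Hence $\nabla\Phi$ is $2.01$-Lipschitz and $\nabla\Psi$ is $4$-Lipschitz.

\section{Technical Lemmas}

The first lemma collects the properties of the polytope.

\begin{lemma}\label{lem:polytope}
\begin{enumerate}
\item[(i)] The points $0$ and $u$ belong to $\cP$, and $\|w\|^2\le\ip{w}{u}\le T$ for all $w\in\cP$.
\item[(ii)] If $S=\cU$, or $S=S_A$ for some $A\subseteq[m]$, then $\Pi_\cP(S)\subseteq S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Averaging \eqref{P2} over $i$ gives $p_j(w)\le1$ on $\cP$. From the definition,
\begin{equation}\label{eq:clean}
\cP\cap\cU=\Big\{\sum_j\omega_ju_j:\ 1\ge\omega_1\ge\dots\ge\omega_T\ge0,\ \ 1-\omega_{j+1}\le2(1-\omega_j)\Big\},
\end{equation}
and this set contains $0$ and $u$. For $w\in\cP$, \eqref{P1} and \eqref{P2} give
\[
\|w\|^2=\sum_{j,i}a_{j,i}(w)\ip{w}{v_{j,i}}\le\sum_jp_j(w)=\ip{w}{u}\le T.
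\]

(ii) It suffices to show that $\Pi_S(\cP)\subseteq\cP$. Indeed, for $y\in S$ the point $\Pi_S\Pi_\cP(y)$ then lies in $\cP$ and is at least as close to $y$ as $\Pi_\cP(y)$. By uniqueness of the projection, the two points coincide.

Let $w\in\cP$. Then $\Pi_\cU w=\sum_jp_j(w)u_j$ belongs to the set \eqref{eq:clean}, which settles the case $S=\cU$.

For $S=S_A$, put $e_j=\sum_{i\notin A}a_{j,i}(w)$. By \eqref{P1}, $e_1\ge\dots\ge e_T\ge0$. Define $w'\in S_A$ by
\[
a_{j,i}(w')=a_{j,i}(w)+\frac{e_j}{|A|+\Lambda_j}\qquad(i\in A).
\]
Summing the coefficients gives
\begin{equation}\label{eq:loss}
p_j(w)-p_j(w')=\frac{\Lambda_je_j}{|A|+\Lambda_j}.
\end{equation}
By \eqref{eq:gram} and \eqref{eq:loss}, $\ip{w-w'}{v_{j,i}}=0$ for $i\in A$. Thus $w'=\Pi_{S_A}w$, and it remains to check the three constraints.

Condition \eqref{P1} holds because $e_j/(|A|+\Lambda_j)$ is non-negative and non-increasing in $j$. For \eqref{P2}, the inner product is unchanged if $i\in A$. If $i\notin A$, it equals $\rho_jp_j(w')\le p_j(w)\le1$. Finally,
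\[
\frac{\Lambda_{j+1}e_{j+1}}{|A|+\Lambda_{j+1}}\le2\,\frac{\Lambda_je_j}{|A|+\Lambda_j}.
\]
Adding this inequality to \eqref{P3} for $w$, and using \eqref{eq:loss}, gives \eqref{P3} for $w'$.
\end{proof}

\begin{lemma}\label{lem:minty}
For all $y\in H$, we have $\ip{\nabla\Psi(y)}{y-u}\ge0$.
\end{lemma}

\begin{proof}
Let $w=\Pi_\cP(2y)$. Since $u\in\cP$, we have $\ip{2y-w}{u-w}\le0$. With Lemma~\ref{lem:polytope}(i), this gives $2\ip{y-w}{u-w}\le-\ip{w}{u-w}\le0$. Therefore
\[
\ip{\nabla\Psi(y)}{y-u}=\|y-w\|^2-\ip{y-w}{u-w}+\mu\|y_1-u_1\|^2\ge0.\qedhere
\]
\end{proof}

The next two lemmas show that nodes with disjoint index sets cannot agree on a stationary point.

\begin{lemma}\label{lem:clean}
If $y\in\cU$ and $p_T(y)\le1/8$, then $\|\nabla\Psi(y)\|>10^{-3}$.
\end{lemma}

\begin{proof}
Suppose that $z=\nabla\Psi(y)$ has norm at most $10^{-3}$. By Lemma~\ref{lem:polytope}(ii), the point $w=\Pi_\cP(2y)$ has the form $\sum_j\omega_ju_j$ described in \eqref{eq:clean}. Levels $T$ and $1$ of \eqref{eq:core} give
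\[
\omega_T=p_T(y)-p_T(z)\le\tfrac14,\qquad (1+\mu)(1-p_1(y))=1-\omega_1-p_1(z).
\]
Put $\tilde z=z-p_1(z)u_1/101$, so that $\|\tilde z\|\le\|z\|$. Then
\begin{equation}\label{eq:normal}
2y-w=w+2z+2\mu(1-p_1(y))u_1=w+2\tilde z+\tfrac{2}{101}(1-\omega_1)u_1 .
\end{equation}

We compare $w$ with its shift by one level. Let $\omega_0=(1+\omega_1)/2$ and $w'=\sum_{j=1}^T\omega_{j-1}u_j$. By \eqref{eq:clean}, $w'\in\cP$. The differences $\delta_j=\omega_{j-1}-\omega_j$ satisfy $0\le\delta_j\le(1-\omega_j)/2\le1/2$. They sum to $\omega_0-\omega_T\le1$, so $\|w'-w\|\le1$. Substituting \eqref{eq:normal} into $\ip{2y-w}{w'-w}\le0$ yields
\begin{equation}\label{eq:shift}
\sum_{j=1}^T\omega_j\delta_j+\frac{(1-\omega_1)^2}{101}\le2\cdot10^{-3}.
\end{equation}
If $\omega_1\le1/2$, the second term is at least $1/404$, which contradicts \eqref{eq:shift}. Otherwise $\omega_0\ge3/4$. Using $2\omega_j\delta_j=\omega_{j-1}^2-\omega_j^2-\delta_j^2$ and $\delta_j^2\le\delta_j/2$, we get
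\[
\sum_{j=1}^T\omega_j\delta_j\ge\tfrac12(\omega_0-\omega_T)\big(\omega_0+\omega_T-\tfrac12\big)\ge\tfrac1{16},
\]
which again contradicts \eqref{eq:shift}.
\end{proof}

\begin{lemma}\label{lem:disagree}
Let $A,A'\subseteq[m]$ be disjoint, with $|A|\le\min\{m,\Lambda_T\}$. Suppose that $\dist(y,S_A)\le10^{-5}$, $\dist(y',S_{A'})\le10^{-5}$ and $\|y-y'\|\le10^{-4}/4$. Then $\|\nabla\Psi(y)\|>10^{-4}$.
\end{lemma}

\begin{proof}
Let $z=\Pi_{S_A}y$ and $z'=\Pi_{S_{A'}}y'$. Then $e=\|z-z'\|\le4.5\cdot10^{-5}$. The coefficients of $z$ and $z'$ have disjoint supports, so \eqref{eq:norm} gives
\[
\sum_j\rho_j\Lambda_j|a_j(z)|^2\le e^2 .
\]
Let $\bar z=\Pi_\cU z$. Since $\rho_j\le1$, we obtain $\|z-\bar z\|^2=\|z\|^2-\sum_jp_j(z)^2\le e^2$. By the Cauchy-Schwarz inequality,
\[
p_T(\bar z)^2=p_T(z)^2\le|A|\,|a_T(z)|^2\le|A|\Big(\frac1{\Lambda_T}+\frac1m\Big)e^2\le2e^2.
\]
Thus Lemma~\ref{lem:clean} applies to $\bar z$, and
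\[
\|\nabla\Psi(y)\|>10^{-3}-4(e+10^{-5})>10^{-4}.\qedhere
\]
\end{proof}

We now embed the core function in $\R^{\bar d}$, where $\bar d\ge K$, through a linear isometry $Q:H\to\R^{\bar d}$. Let $s:\R\to[0,1]$ equal $1$ on $(-\infty,0]$, $1-2t^2$ on $[0,\frac12]$, $2(1-t)^2$ on $[\frac12,1]$ and $0$ on $[1,\infty)$. Put
\[
R=100\sqrt T,\qquad \beta(x)=s\big(\|x\|/R-1\big).
\]
Then $\|\nabla\beta\|\le2/R$, and $\nabla\beta$ is $4/R^2$-Lipschitz. Let $h(x)=\frac12\|x\|^2$ for $\|x\|\le2R$, and $h(x)=2R\|x\|-2R^2$ otherwise. Define
\[
F_Q(x)=h(x)+\beta(x)\,\Phi(Q^\top x).
\]

\begin{lemma}\label{lem:embed}
The gradient $\nabla F_Q$ is $4$-Lipschitz, has norm at most $220\sqrt T$, and satisfies $\ip{\nabla F_Q(x)}{x-Qu}\ge0$ for all $x$. Moreover, if $\|\nabla F_Q(x)\|\le10^{-4}$, then $\|x\|<R$ and $\|\nabla\Psi(Q^\top x)\|\le10^{-4}$.
\end{lemma}

\begin{proof}
For $\|y\|\le2R$, \eqref{eq:phi} and Lemma~\ref{lem:polytope}(i) give
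\[
\|\nabla\Phi(y)\|\le\sqrt T+\mu(2R+1)\le R/25.
\]
Since $\Phi(0)=0$, we also have $|\Phi(y)|\le2R^2/25$ there. The continuous field $W=\nabla(F_Q-h)$ vanishes for $\|x\|\ge2R$. By the product rule,
\[
\|W\|\le\frac R{25}+\frac2R\cdot\frac{2R^2}{25}=\frac R5,
\]
and its Lipschitz constant is at most
\[
2.01+2\cdot\frac2R\cdot\frac R{25}+\frac4{R^2}\cdot\frac{2R^2}{25}\le3.
\]
As $\nabla h$ is the projection onto the ball of radius $2R$, the first two claims follow.

Let $\|x\|\ge R$. Then $\nabla h(x)$ is a positive multiple of $x$ with norm at least $R$, so $\|\nabla F_Q(x)\|\ge4R/5$. Since $\|Qu\|=R/100$,
\[
\ip{\nabla F_Q(x)}{x-Qu}\ge\|\nabla h(x)\|\,\|x\|\,\big(1-0.01-0.2\cdot1.01\big)>0.
\]

Let $\|x\|<R$ and $y=Q^\top x$. Then $\nabla F_Q(x)=(x-Qy)+Q\nabla\Psi(y)$, and the two terms are orthogonal. This proves the last claim. It also gives
\[
\ip{\nabla F_Q(x)}{x-Qu}=\|x-Qy\|^2+\ip{\nabla\Psi(y)}{y-u},
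\]
which is non-negative by Lemma~\ref{lem:minty}.
\end{proof}

Next we fix the parameters. Given $n\ge1$ and $\nu\ge1$, let $\Lambda_1=10^{-6}\nu^2$, and let $T\ge2$ be the least integer with $\Lambda_T\ge n$. Then $T\le21+\lceil\log_2n\rceil\le22n$. Put
\begin{equation}\label{eq:params}
m=20n^2,\qquad q=\frac1{200nK},\qquad \gamma=\frac{10^{-8}q^2}{K^3},\qquad \tau=\frac{q\gamma}{1001}.
\end{equation}
From \eqref{eq:norm}, $\Lambda_j\ge10^{-6}$ and $p_j(y)^2\le m|a_j(y)|^2$, we get
\begin{equation}\label{eq:equiv}
|a(y)|\le1001\,\|y\|,\qquad \|y\|\le\sqrt m\,|a(y)|.
\end{equation}

An arbitrary query has a tiny component along the unknown part of $H$, and exact answers would reveal it. We therefore arrange that, with high probability, $\nabla\Phi$ is evaluated at a rounded point. For $U\in[0,1)$, let $[y]_U\in H$ have coefficients $\gamma\lfloor a_{j,i}(y)/\gamma+U\rfloor$. By \eqref{eq:equiv}, $\|y-[y]_U\|\le K\gamma$. Define
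\begin{align*}
\cR_U(y)&=\Phi(y)-\Phi([y]_U)-\ip{\nabla\Phi([y]_U)}{y-[y]_U},\\
\chi_U(y)&=\prod_{j,i}\bigg[1-s\Big(\frac{\dist(a_{j,i}(y)/\gamma+U,\ \Z)}{q}-1\Big)\bigg].
\end{align*}
A sample $\xi=(i,U,\zeta)$ has three independent entries. The index $i$ is uniform on $[m]$, and $U$ is uniform on $[0,1)$. The variable $\zeta$ equals $1$ with probability $1-q$, and $-(1-q)/q$ otherwise. Writing $y=Q^\top x$, we set
\[
f_Q(x;\xi)=F_Q(x)-\beta(x)\Big[\mu\ip{v_{1,i}-u_1}{y}+\zeta\,\chi_U(y)\,\cR_U(y)\Big].
\]
For $z\in H$ and $i\in[m]$, we also define
\[
f_Q^{z,i}(x)=h(x)+\beta(x)\Big[\Phi(z)+\ip{\nabla\Phi(z)}{y-z}-\mu\ip{v_{1,i}-u_1}{y}\Big].
\]
Call the pair $(x,\xi)$ \emph{regular} if $\zeta=1$, and if $U$ and all $K$ numbers $a_{j,l}(y)/\gamma+U$ are at distance more than $2q$ from $\Z$.

\begin{lemma}\label{lem:samples}
\begin{enumerate}
\item[(i)] Each $f_Q(\cdot;\xi)$ is continuously differentiable. We have $\E f_Q=F_Q$, $\E\nabla f_Q=\nabla F_Q$, and $\|\nabla f_Q(x;\xi)-\nabla F_Q(x)\|\le10^{-4}\nu$ for all $x$ and $\xi$.
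\item[(ii)] For fixed $Q$ and $x$, the pair $(x,\xi)$ is regular with probability at least $1-9Kq$.
\item[(iii)] If $(x,\xi)$ is regular, then $\nabla f_Q(x;\xi)=\nabla f_Q^{z,i}(x)$ for $z=[y]_U$. If in addition $\dist(y,S_A)\le\tau$, then $z\in S_A$.
\item[(iv)] If $z\in S_A$ and $i\in A$, then $f_Q^{z,i}$ depends on $Q$ only through the restriction $Q|_{S_A}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\chi_U$ is continuously differentiable and vanishes near every point where $[y]_U$ jumps. Hence $\chi_U\cR_U$ is continuously differentiable. Unbiasedness follows from $\E v_{1,i}=u_1$ and $\E\zeta=0$.

The gradient of $\beta(x)\mu\ip{v_{1,i}-u_1}{y}$ has norm at most
\[
\mu\sqrt{\Lambda_1}\,\Big(1+\frac2R\cdot2R\Big)=5\cdot10^{-5}\nu.
\]
Away from the jumps, $|\cR_U|\le\frac32K^2\gamma^2$ and $\|\nabla\cR_U\|\le3K\gamma$. By \eqref{eq:equiv}, $\|\nabla\chi_U\|\le2002\sqrt K/(q\gamma)$. So the gradient of $\beta\zeta\chi_U\cR_U$ has norm at most
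\[
\frac1q\bigg[\Big(\frac2R+\frac{2002\sqrt K}{q\gamma}\Big)\frac32K^2\gamma^2+3K\gamma\bigg]\le\frac{4000K^3\gamma}{q^2}=4\cdot10^{-5}.
\]
Adding the two bounds proves the claim, since $\nu\ge1$.

(ii) Each of the $K+1$ distance conditions fails with probability $4q$, and $\zeta\ne1$ with probability $q$.

(iii) Near $y$ we have $\chi_U=1$ and $[\cdot]_U=z$, so the two functions coincide near $x$. If $\dist(y,S_A)\le\tau$, then \eqref{eq:equiv} gives $|a_{j,l}(y)|\le q\gamma$ for $l\notin A$. Since $2q<U<1-2q$, these coefficients are rounded to zero.

(iv) The bracket in $f_Q^{z,i}$ is affine in $y$, and its constant term does not involve $Q$. By \eqref{eq:phi} its slope is $e=-\Pi_\cP(2z)+\mu(z_1-v_{1,i})$. This vector lies in $S_A$ by Lemma~\ref{lem:polytope}(ii), and $\ip{e}{y}=\ip{Qe}{x}$.
\end{proof}

The last lemma handles arbitrary protocols. It uses the spherical cap bound \cite[Lemma 2.2]{ball}: if $V$ is uniform on the unit sphere of $\R^k$, $\|e\|\le1$ and $0\le t<1$, then $\Pr(|\ip{V}{e}|>t)\le2\exp(-kt^2/2)$.

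\begin{lemma}\label{lem:hide}
There is a universal constant $C_0$ with the following property. Let $\bar d\ge C_0n^{51}(b+1)$. For every $(n,b)$-protocol there is an isometry $Q$ such that, when the calls return $\nabla f_Q(x;\xi)$, the outputs satisfy
\begin{equation}\label{eq:success}
\|\nabla F_Q(x)\|\le10^{-4},\quad\|\nabla F_Q(x')\|\le10^{-4},\quad\|x-x'\|\le10^{-4}/4
\end{equation}
with probability at most $1/4$.
\end{lemma}

\begin{proof}
Let $Q$ be a uniformly random isometry. It suffices to bound the probability averaged over $Q$. Draw in advance all coins and $n$ samples for each node, independently of $Q$. Let $A=\{i_1,\dots,i_n\}$ be the set of indices in the samples of node 1, and let $A'$ be the corresponding set for node 2.

\textbf{Two likely events.} The sets $A$ and $A'$ intersect with probability at most $n^2/m=0.05$. Each query is chosen before its sample is used. By Lemma~\ref{lem:samples}(ii), all calls of both nodes are therefore regular, except with probability at most $18nKq=0.09$.

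\textbf{Simulating node 1.} Condition on all coins and samples. A \emph{script} consists of a string of at most $b$ bits and points $z^1,\dots,z^n\in S_A$, each with norm at most $3R$ and coefficients in $\gamma\Z$. By \eqref{eq:equiv}, there are at most $2^{b+1}(7000R/\gamma)^{nK}$ scripts.

Given a script, run node 1 alone. Use the string as the transcript of the exchange, and answer the $k$th query $x$ by $\nabla f_Q^{z^k,i_k}(x)$. Stop if the run becomes inconsistent with the string or attempts more than $n$ queries. This produces at most $n+1$ points, namely the queries and the output. By Lemma~\ref{lem:samples}(iv), they depend on $Q$ only through $Q|_{S_A}$.

Let $\mathcal{E}$ be the event that every point $x$ with $\|x\|\le2R$ produced by any script satisfies $\dist(Q^\top x,S_A)\le\tau$.

\textbf{Bounding the probability that $\mathcal{E}$ fails.} Condition further on $Q|_{S_A}$, which fixes all these points. Take an orthonormal basis $\{e_l\}$ of the orthogonal complement of $S_A$ in $H$. Then
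\[
\dist(Q^\top x,S_A)^2=\sum_l\ip{x}{Qe_l}^2 ,
\]
and the sum has at most $K$ terms. Each $Qe_l$ is uniform on the unit sphere of $(QS_A)^\perp$. If $\bar d\ge2K$, this space has dimension at least $\bar d/2$. The cap bound with $t=\tau/(2R\sqrt K)$ and a union bound give
\begin{equation}\label{eq:union}
\Pr(\mathcal{E}^c)\le2^{b+1}\Big(\frac{7000R}{\gamma}\Big)^{nK}(n+1)\cdot2K\exp\Big(-\frac{\bar d\,\tau^2}{16KR^2}\Big).
\end{equation}
By \eqref{eq:params} and $T\le22n$, we have, with universal constants,
\[
R^2=\mathcal{O}(n),\quad K=\mathcal{O}(n^3),\quad q^{-1}=\mathcal{O}(n^4),\quad \gamma^{-1}=\mathcal{O}(n^{17}),\quad \tau^{-1}=\mathcal{O}(n^{21}).
\]
Thus $KR^2/\tau^2=\mathcal{O}(n^{46})$. The factor in front of the exponential in \eqref{eq:union} has logarithm $\mathcal{O}((b+1)n^5)$. For a large enough $C_0$, we therefore have $\bar d\ge2K$ and $\Pr(\mathcal{E}^c)\le0.05$. The same bound holds for the analogous event $\mathcal{E}'$ of node 2.

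\textbf{The actual run follows a script.} Suppose that $\mathcal{E}$ holds and that all calls are regular. Take the actual transcript as the bit string. Assume inductively that the first $k-1$ answers to node 1 are those given by admissible points $z^1,\dots,z^{k-1}$. Its $k$th query $x$ is then produced by a script.

If $\|x\|>2R$, then $\beta$ vanishes near $x$, and $z^k=0$ reproduces the answer. If $\|x\|\le2R$, then $\mathcal{E}$ gives $\dist(Q^\top x,S_A)\le\tau$. By Lemma~\ref{lem:samples}(iii), the point $z^k=[Q^\top x]_U$ lies in $S_A$ and reproduces the answer. Its norm is at most $2R+K\gamma\le3R$, so it is admissible.

By induction, the output of node 1 is produced by a script. The same argument applies to node 2.

\textbf{Combining the events.} With probability at least $1-0.05-0.09-0.1>3/4$, the sets $A,A'$ are disjoint, all calls are regular, and $\mathcal{E},\mathcal{E}'$ both hold. Suppose that \eqref{eq:success} holds as well. By Lemma~\ref{lem:embed}, both outputs have norm less than $R$, and $\|\nabla\Psi(Q^\top x)\|\le10^{-4}$. By $\mathcal{E}$ and $\mathcal{E}'$, the points $Q^\top x$ and $Q^\top x'$ are within $\tau\le10^{-5}$ of $S_A$ and $S_{A'}$, respectively. Since $|A|\le n\le\min\{m,\Lambda_T\}$, this contradicts Lemma~\ref{lem:disagree}.
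\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Lower bound.} Let $\kappa\ge6\cdot10^4$ and $\bar d=\max\{d_1,d_2\}\ge d/2$. Consider an $(n,b)$-protocol with
\begin{equation}\label{eq:small}
n\le10^{-7}\nu^2\,2^{(\kappa/40000)^2}\qquad\text{and}\qquad2C_0n^{51}(b+1)\le d .
\end{equation}
The integer $T'=\lfloor(\kappa/40000)^2\rfloor$ is at least $2$ and satisfies $2^{T'-1}\Lambda_1\ge n$. Hence $T\le(\kappa/40000)^2$.

Let $\ell=4\cdot10^4\epsilon/L$ and
\[
\tilde f(x;\xi)=10^4\epsilon\,\ell\,f_Q(x/\ell;\xi),\qquad x\in\R^{\bar d}.
\]
Define the game by $f(\theta,\alpha;\xi)=\tilde f(\theta;\xi)$ if $\bar d=d_1$, and by $f(\theta,\alpha;\xi)=-\tilde f(\alpha;\xi)$ otherwise. In both cases $g$ equals $\nabla\tilde f$ on one block and zero on the other.

By Lemmas~\ref{lem:embed} and~\ref{lem:samples}(i), $G$ is $L$-Lipschitz, $g$ is unbiased, and $\|g-G\|\le\epsilon\nu=\sigma$. The point $\ell Qu$, padded with zeros, is a Minty solution of norm $\ell\sqrt T\le D$. Also $\|G\|\le10^4\epsilon\cdot220\sqrt T\le55LD$.

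After rescaling, the event in Definition~\ref{def:agree} implies \eqref{eq:success}. By Lemma~\ref{lem:hide}, it has probability at most $1/4$ for some $Q$. A protocol that reaches $\epsilon$-agreement on the whole class must therefore violate \eqref{eq:small}. This proves the lower bound.

\textbf{One extra-gradient step.} Let $z=x-\eta G(x)$ and $\cT(x)=x-\eta G(z)$, with $\eta=1/(2L)$. The map $\cT$ is $2$-Lipschitz. Expanding the square and using $\ip{G(z)}{z-x_*}\ge0$ gives the classical estimate
\begin{align}
\|\cT(x)-x_*\|^2&\le\|x-x_*\|^2+\eta^2\|G(z)-G(x)\|^2-\eta^2\|G(x)\|^2\notag\\
&\le\|x-x_*\|^2-\frac{3}{16L^2}\|G(x)\|^2.\label{eq:eg}
\end{align}
The mini-batch step $\hat x$ computed from $x$ in Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:batch}
\E\|\hat x-\cT(x)\|\le\eta(1+\eta L)\frac{\sigma}{\sqrt B}\le\frac{\sigma}{L\sqrt B}.
\end{equation}
In both options we take $N=\lceil300\kappa^2\rceil$, and each node makes $2NB$ calls.

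\textbf{Upper bound from Option I.} Let $B=\lceil400\,\nu^24^N\rceil$, and let $x_k=\cT^k(0)$ be the noiseless trajectory. Summing \eqref{eq:eg} gives
\[
\frac1N\sum_{k<N}\|G(x_k)\|^2\le\frac{16\epsilon^2}{900}.
\]
For the random output index $k$, we thus have $\|G(x_k)\|\le\epsilon/2$ except with probability at most $0.08$. By \eqref{eq:batch} and induction,
\[
\E\|x_k^{(i)}-x_k\|\le\frac{2^N\sigma}{L\sqrt B}\le\frac{\epsilon}{20L}.
\]
Each output is therefore within $\epsilon/(2L)$ of $x_k$ except with probability at most $0.1$. So the protocol reaches $\epsilon$-agreement with no communication and $\nu^22^{\mathcal{O}(\kappa^2)}$ calls.

\textbf{Upper bound from Option II.} Put $\delta=D/(20N)$, $\gamma_0=\delta/\sqrt d$, and
\[
t=\min\Big\{d,\Big\lfloor\frac{b^2}{81N^2d}\Big\rfloor\Big\},\qquad B=\bigg\lceil\Big(\frac{20Nd\,\sigma}{(t+1)L\delta}\Big)^2\bigg\rceil .
\]
We have $d/(t+1)\le324N^2r^2$. Hence $2NB=\mathcal{O}(\nu^2\kappa^{16}r^4)$.

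The number of colors used by a greedy coloring of $\Z^d$ is at most the number of lattice points of $\ell_1$-norm at most $2t$. This number is at most $4^t\binom{d+2t}{2t}$. If $t=0$, nothing is sent. If $1\le t\le d$, then, using $\log_2(1+v)\le2\sqrt v$, one color takes at most
\[
1+2t\log_2\Big(2e\Big(1+\frac d{2t}\Big)\Big)\le9\sqrt{td}
\]
bits. The total is at most $9N\sqrt{td}\le b$.

Suppose that the nodes hold the same point at the start of an iteration. For real $v,v'$ we have $\E|\lfloor v+U\rfloor-\lfloor v'+U\rfloor|=|v-v'|$. With \eqref{eq:batch}, this gives
\[
\E\|Z^{(1)}-Z^{(2)}\|_1\le\frac{\sqrt d}{\gamma_0}\cdot\frac{2\sigma}{L\sqrt B}\le\frac{t+1}{10N}.
\]
Node 2 recovers $Z^{(1)}$ whenever this integer distance is at most $t$. By Markov's inequality and a union bound, the nodes hold the same point in all iterations, except with probability at most $0.1$.

It remains to analyze the iterates $x_k=x_k^{(1)}$ of node 1. Let $e_k=\|x_{k+1}-\cT(x_k)\|$. Rounding contributes at most $\delta$, and $\sigma/(L\sqrt B)\le\delta$. Thus $\E\sum_{k<N}e_k\le2N\delta=D/10$, and $\sum_{k<N}e_k\le D$ except with probability at most $0.1$. On this event, \eqref{eq:eg} shows that all points $x_k$ and $\cT(x_k)$ are within $2D$ of $x_*$. Consequently,
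\[
\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-\frac{3}{16L^2}\|G(x_k)\|^2+4De_k .
\]
Summing over $k$ gives
\[
\frac1N\sum_{k<N}\|G(x_k)\|^2\le\frac{80L^2D^2}{3N}\le0.09\,\epsilon^2 .
\]
The random output index then misses an $\epsilon$-FNE with probability at most $0.09$. The total failure probability is at most $0.29<1/3$, which finishes the proof.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
If $b=o(d)$, then $r\to\infty$, so the first term attains both minima in Theorem~\ref{thm:main} for large $d$. If $b\ge\delta d$, then $r\le1/\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:network}]
Suppose that $b$ bits cross a cut. Let one party simulate each side and report the output of one of its nodes. This is an $(n,b)$-protocol that reaches $\epsilon$-agreement. Since $n<c\nu^22^{c\kappa^2}$, Theorem~\ref{thm:main} gives $n\ge c\,(d/(b+1))^{1/51}$.
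\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:repro}]
Take $d_2=0$ and $D=\sqrt{2\Delta/L}$. Under Assumption~\ref{as:B}, $F$ is non-decreasing along rays from $x_*$. So $x_*$ is a global minimizer, and $F(0)-\inf F\le LD^2/2=\Delta$. By Markov's inequality, two runs of the algorithm form an $(n,0)$-protocol that reaches $\epsilon$-agreement on these problems. Let $d\to\infty$ in Theorem~\ref{thm:main}, where $\kappa^2=2L\Delta/\epsilon^2$.
\end{proof}

\end{document}
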